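# ADAPTIVE INVARIANCE PCA WITHOUT AN EDGE CONDITION: UNIFORM RISK AND ORACLE POWER SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Invariance PCA (AIPCA) estimates a signal space from augmented views by penalizing a matrix power of their within-source covariance. Its proportional-dimensional risk is known at a fixed power, for one Gaussian signal orthogonal to an isotropic background. With proportionally many noise-only directions, that result also assumes regularity of a spectral edge. We prove that this edge condition always holds. We then obtain the exact limiting risk for any fixed number of signals, without orthogonality or Gaussianity, and for block-structured channels whose source means and contrasts may be correlated. The convergence is uniform in the power, including at detection boundaries. Finally, we construct a source-wise validation score that consistently estimates the subspace loss. Refitting at the selected power asymptotically matches an oracle that knows the signal space.

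## 1 INTRODUCTION

Augmented views of one source share a signal and differ in part of their background. Anonymous (2026) introduced AIPCA to use both facts. The method takes the leading generalized eigenvectors of the pooled covariance and the $\alpha$th power of the contrast covariance. Larger powers suppress more background but amplify sampling error, so choosing $\alpha$ requires knowing the risk along the whole path.

Theorem 5.1 of that paper computes the risk at a fixed power in an orthogonal Gaussian rank-one model. When noise-only directions form a positive proportion of the dimension, it assumes an upper-edge condition, numbered (49) there. Such conditions have content: at a sufficiently thin spectral edge, eigenvector overlap jumps at the detection threshold (Bocchi et al., 2026). The paper leaves open both broader signal and noise models and risk guarantees for validation followed by refitting.

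**Contributions.** We make three contributions. First, we prove that the edge condition holds for all parameters and every finite power (Proposition 3.2). The proof bounds the operator norm of an inverse by the fourth power of its trace $L^2$ norm.

Second, we extend the risk theorem as follows (Theorem 4.1).

| | Anonymous (2026), Theorem 5.1 | Theorem 4.1 |
|---|---|---|
| Edge condition | assumed when $c_\perp>0$ | none |
| Signal | rank one, orthogonal to background | any fixed rank, need not be orthogonal |
| Factors and noise | Gaussian | $4+\epsilon$ moments |
| Channels | exchangeable, one isotropic background | any fixed number of blocks, each with its own cross-view covariance |
| Power | fixed | uniform on bounded intervals, and on $[0,\infty)$ if all blocks have proportional size |

Third, we give a validation rule whose full-data refit asymptotically attains the smallest loss on the entire path (Theorem 4.3). It applies when all blocks have proportional size and contrast variance determines the nuisance variance of source means.

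### 1.1 Related work

The model, estimator and scalar signal equation are due to Anonymous (2026). Power one is closely related to PCA++ (Wu et al., 2025). Classical spike limits cover covariance and Fisher matrices (Paul, 2007; Wang & Yao, 2017). Our matrix signal equation is an analogue of the $D$-transform of Benaych-Georges & Nadakuditi (2012), whose subcritical eigenvector result also assumes an edge condition. Outliers of polynomial models and edges of quadratic models were studied by Belinschi et al. (2017) and Fronk et al. (2023). Noninteger powers fall outside those classes.

Square-summability implies boundedness for noncommutative rational functions in the full Fock space (Jury et al., 2020). Miyagawa (2021; 2026) studies rationality and spectra of functions of free semicircular variables through commutators with right annihilation operators and square-summable inverses. We need a quantitative statement for a nonrational function. Our proof combines the Haagerup inequality of Bożejko (1999) with exponential weights in the spirit of Combes & Thomas (1973). We work on the graph version of Voiculescu's Fock space (Guionnet et al., 2010).

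The passage to matrices uses Haagerup & Thorbjørnsen (2005), Bandeira et al. (2023), and Brailovskaya & van Handel (2024). Our validation score borrows the idea of combining unbiased moment estimates through a polynomial from Kong & Valiant (2018).

**Notation.** $P_A$ projects onto $\mathrm{col}(A)$. For rank-$k$ projectors, $\ell(P,P')=\|P-P'\|_F^2/2=k-\mathrm{tr}(PP')$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $H\succ0$ means that $H$ is bounded below by a positive constant. Constants $C$ may change between lines.

## 2 Model setup

Independent, identically distributed sources $i=1,\dots,n$ each supply $b\ge2$ views in $\mathbb R^d$:
$$x_i^{(e)}=Az_i+y_i^{(e)},\qquad y_i^{(e)}=BC_eh_i+\sigma\sqrt{1-\chi^2}\,\xi_i+\sigma\chi\,\zeta_i^{(e)}.\tag{1}$$
Here $A\in\mathbb R^{d\times k}$, $B$ and $C_e$ are deterministic. The parameters $k$, $b$, $\sigma>0$ and $\chi\in(0,1]$ are fixed.

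**Assumption 2.1** (Moments). The coordinates of $z_i,h_i,\xi_i,\zeta_i^{(1)},\dots,\zeta_i^{(b)}$ are independent, with mean zero and variance one. Their absolute moments of order $4+\epsilon$ are uniformly bounded for some $\epsilon>0$. The dimension of $h_i$ is $O(n)$.

We consider nuisance covariances of the form
$$\mathrm{Cov}(y_i^{(e)},y_i^{(e')})=\sum_{j=1}^JK_j(e,e')\,\Pi_j,\tag{2}$$
where the orthogonal projectors $\Pi_j$ sum to $I_d$. The number $J$ and the $b\times b$ matrices $K_j$ are fixed. View-specific noise gives $K_j\succeq\sigma^2\chi^2I_b$.

The *exchangeable model* of Anonymous (2026, Section 5.1) has $J=2$, $\Pi_1=I-P_B$, $\Pi_2=P_B$, and
$$K_1=\sigma^2(1-\chi^2)\mathbf{11}^{\mathrm T}+\sigma^2\chi^2I_b,\qquad K_2=K_1+\kappa\mathbf{11}^{\mathrm T}+\tau I_b.$$
Equation (2) also allows several background strengths. It further allows complementary sign-flip channels, where $\tau I_b$ is replaced in block $j$ by a multiple of $t_jt_j^{\mathrm T}$ with $t_j\in\{\pm1\}^b$. Means and contrasts are then generally correlated.

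**Assumption 2.2** (Blocks and proportional regime). Equation (2) holds, and
$$\frac{\mathrm{rank}\,\Pi_j}{n}\to c_j,\qquad \eta:=\sum_{j=1}^Jc_j<b-1,\qquad A^{\mathrm T}\Pi_jA\to\mathsf A_j,\qquad \mathsf A:=\sum_{j=1}^J\mathsf A_j\succ0.$$
In addition, one of the following holds.

- **(P)** Every $c_j$ is positive.
- **(V)** The model is exchangeable, $c_1=0<c_2$, and $\mathsf A_1\succ0$.

The setting of the original theorem is the Gaussian exchangeable model with $k=1$, $\Pi_2A=0$ and $(c_1,c_2)=(c_\perp,c)$. Cases (P) and (V) include its cases $c_\perp>0$ and $c_\perp=0$.

With $\bar x_i=b^{-1}\sum_ex_i^{(e)}$, the sample moments are
$$\widehat D=\frac1{nb}\sum_{i,e}x_i^{(e)}x_i^{(e)\mathrm T},\qquad \widehat S=\frac1{n(b-1)}\sum_{i,e}(x_i^{(e)}-\bar x_i)(x_i^{(e)}-\bar x_i)^{\mathrm T}.\tag{3}$$
AIPCA returns the orthogonal projector $\widehat P_\alpha$ onto the columns of
$$\widehat V_\alpha\in\arg\min_{V^{\mathrm T}\widehat DV=I_k}\mathrm{tr}(V^{\mathrm T}\widehat S^\alpha V).\tag{4}$$
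These columns span $k$ leading generalized eigenvectors of $(\widehat D,\widehat S^\alpha)$. Our results hold for every choice of minimizer.

## 3 From sample moments to a limiting pencil

We first describe the operators that replace the sample matrices in the limit. We then show that their upper edge needs no regularity assumption.

### 3.1 The limiting operators

Fix an orthogonal $b\times b$ matrix $O$ with last row $b^{-1/2}\mathbf1^{\mathrm T}$. Write $OK_jO^{\mathrm T}=\Lambda_j\Lambda_j^{\mathrm T}$, with $\Lambda_j$ lower triangular and positive on the diagonal. Let $Y_a$ have columns $n^{-1/2}\sum_eO_{ae}y_i^{(e)}$, and let $Z$ have rows $n^{-1/2}z_i^{\mathrm T}$. Put $Y=Y_b/\sqrt b$ and $q=(b-1)/b$. Then
$$\widehat S=\frac1{b-1}\sum_{a<b}Y_aY_a^{\mathrm T},\qquad \widehat D=q\widehat S+(Y+AZ^{\mathrm T})(Y+AZ^{\mathrm T})^{\mathrm T}.\tag{5}$$
Each $Y_a$ is a combination of the whitened matrices $X_{(j,r)}=\sum_a\Lambda_j^{-1}(r,a)\Pi_jY_a$.

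Form a graph with vertices $0,1,\dots,J$. Vertex $0$ represents the sources, and $c_0=1$. For $j\ge1$ and $r\le b$, there is an edge $f=(j,r)$ with head $f^+=j$ and tail $f^-=0$, together with its reverse $\bar f$. A *path* is a word $\pi=f_1\cdots f_l$ with $f_i^-=f_{i+1}^+$. Its head is $\pi^+=f_1^+$ and its tail is $\pi^-=f_l^-$. Each vertex $v$ also has a path $\Omega_v$ of length zero. In case (V), discard paths containing an edge with head $1$.

Let $\mathcal F$ be the real Hilbert space with the paths as orthonormal basis, and let $\mathcal F_v$ be the span of paths with tail $v$. Let $\mathsf p_v$ project onto paths with head $v$, and put $\mathsf p=1-\mathsf p_0$. Set $\mathsf u_f\pi=f\pi$ if this is a path, and zero otherwise. Define
$$\mathsf x_f=\sqrt{c_{f^+}}\,\mathsf u_f+\sqrt{c_{f^-}}\,\mathsf u_{\bar f}^*,\qquad \mathsf t_v(H)=\langle\Omega_v,H\Omega_v\rangle,\qquad \mathrm{Tr}=\sum_{v=0}^Jc_v\mathsf t_v,\tag{6}$$
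and $\|H\|_2^2=\mathrm{Tr}(H^*H)$. A *polynomial* means a noncommutative polynomial in the $\mathsf x_f$ and $\mathsf p_v$. Polynomials preserve each $\mathcal F_v$, and their values on $\Omega_v$ are dense in it.

The counterparts of $Y_a$, $\widehat S$ and $Y$ are
$$\mathsf y_a=\sum_{j,\,r\le a}\Lambda_j(a,r)\mathsf x_{(j,r)},\qquad \mathsf s=\frac1{b-1}\sum_{a<b}\mathsf y_a\mathsf y_a^*,\qquad \mathsf y=\mathsf y_b/\sqrt b.\tag{7}$$
Lemma A.2 shows that $\mathsf s\succ0$ on $\mathsf p\mathcal F$. Powers of $\mathsf s$ are taken there and extended by zero. For $\alpha\ge0$, define on $\mathsf p\mathcal F$
$$\mathsf L_\lambda=\lambda\mathsf s^\alpha-q\mathsf s-\mathsf y\mathsf y^*,\qquad \lambda_+=\inf\{\lambda:\mathsf L_\lambda\succ0\},\qquad R_\lambda=\mathsf L_\lambda^{-1}\quad(\lambda>\lambda_+).\tag{8}$$
These objects depend only on $\alpha$, the $c_j$ and the $K_j$.

### 3.2 The upper edge

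**Proposition 3.1** (Inverse bound). Assume (P) and fix $\alpha\ge0$. If $H=\lambda\mathsf s^\alpha+Q\succ0$ on $\mathcal F$ for a polynomial $Q$, then
$$\|H^{-1}\|\le C\,(1+\|H^{-1}\|_2)^4.\tag{9}$$
The constant depends only on the model, $\alpha$, and upper bounds on $|\lambda|$ and on the degree and absolute coefficients of $Q$.

Thus an inverse cannot become singular while its second trace moment stays bounded.

To state the original edge condition, put $\theta_j=\mathbf1^{\mathrm T}K_j\mathbf1/b^2$ and $\mathsf m=\sum_j\theta_j\mathsf p_j$. Consider
$$T=(\lambda\mathsf s^\alpha-q\mathsf s-\phi\mathsf m)^{-1},\qquad \phi^{-1}=1-\mathrm{Tr}(\mathsf mT),\qquad W=\phi^2\,\mathrm{Tr}(\mathsf mT\mathsf mT).\tag{10}$$
Start from $\phi=1$ at $\lambda=\infty$, and decrease $\lambda$ while $T^{-1}\succ0$ and $W<1$.

**Proposition 3.2** (The edge condition always holds). In the exchangeable model with $c_1,c_2>0$, for every finite $\alpha\ge0$, this branch ends at a finite point where $W=1$ and $\lambda\mathsf s^\alpha-q\mathsf s-\phi\mathsf m\succ0$. Hence condition (49) of Anonymous (2026) always holds.

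## 4 Risk and the choice of power

### 4.1 Risk along the power path

For $\lambda>\lambda_+$, define
$$g_j(\lambda)=\mathsf t_j(R_\lambda),\qquad \varphi(\lambda)=1+\mathsf t_0(\mathsf y^*R_\lambda\mathsf y),\qquad \mathcal M(\lambda)=\varphi(\lambda)\sum_{j=1}^Jg_j(\lambda)\mathsf A_j.\tag{11}$$
The $k\times k$ matrix $\mathcal M$ is continuous and decreases strictly to zero. Let $k_\alpha$ count its eigenvalues whose limits as $\lambda\downarrow\lambda_+$ exceed one. This is the number of detected signals.

For $l\le k_\alpha$, let $\lambda_l$ be the point where the $l$th largest eigenvalue equals one. Choose unit vectors $\beta_l$ with $\mathcal M(\lambda_l)\beta_l=\beta_l$, orthonormal within each repeated root. Set $\mathcal B=[\beta_1\cdots\beta_{k_\alpha}]$ and
$$\mathcal G_{ll'}=\beta_l^{\mathrm T}\Big\{\varphi(\lambda_l)\varphi(\lambda_{l'})\sum_j\mathsf t_j(R_{\lambda_l}R_{\lambda_{l'}})\mathsf A_j+\mathsf t_0(\mathsf y^*R_{\lambda_l}R_{\lambda_{l'}}\mathsf y)I_k\Big\}\beta_{l'}.\tag{12}$$
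The proof identifies $\mathcal G$ as a positive-definite Gram matrix. Define
$$\mathcal R_\alpha=k-\mathrm{tr}\big(\mathcal G^{-1}\mathcal B^{\mathrm T}\mathsf A^{-1}\mathcal B\big),\tag{13}$$
with $\mathcal R_\alpha=k$ if $k_\alpha=0$.

**Theorem 4.1** (Risk at all powers simultaneously). Under Assumptions 2.1 and 2.2, the map $\alpha\mapsto\mathcal R_\alpha$ is continuous. For every finite $\bar\alpha$,
$$\sup_{0\le\alpha\le\bar\alpha}\big|\ell(\widehat P_\alpha,P_A)-\mathcal R_\alpha\big|\xrightarrow{p}0.$$
In case (P), the supremum may be taken over all $\alpha\ge0$, and $\mathcal R_\alpha\to k$ as $\alpha\to\infty$.

Roots may coincide, and signals may lie exactly at a detection boundary. The limit depends on the generating distributions only through their covariances. Signals spread over several blocks interact through $\mathcal M$ and $\mathcal G$, whereas signals within one block decouple.

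**Corollary 4.2** (Additivity for orthogonal signals). Suppose $\mathsf A=\mathsf A_1$, with eigenvalues $a_1,\dots,a_k$. Then $\mathcal R_\alpha=\sum_lr_\alpha(a_l)$, where
$$r_\alpha(a)=1-\left\{\frac{\mathsf t_1(R_\lambda^2)}{g_1(\lambda)^2}+a\,\mathsf t_0(\mathsf y^*R_\lambda^2\mathsf y)\right\}^{-1}$$
if $a\varphi(\lambda)g_1(\lambda)=1$ has a root $\lambda>\lambda_+$, and $r_\alpha(a)=1$ otherwise.

In the exchangeable model, the expression in braces is the quantity $\Gamma_\alpha+\Omega_\alpha$ of Anonymous (2026); compare equation (56) there. The rank-one Gaussian risk curves of that paper therefore also determine the risk for several non-Gaussian signals.

### 4.2 Selecting the power by source-wise validation

The population mean and contrast covariances are
$$M=AA^{\mathrm T}+\sum_j\theta_j\Pi_j,\qquad S=\sum_js_j\Pi_j,\qquad s_j=\frac{\mathrm{tr}K_j-b\theta_j}{b-1}.$$
We assume that contrast variance determines nuisance mean variance:
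$$s_j=s_{j'}\ \Longrightarrow\ \theta_j=\theta_{j'}.\tag{14}$$
This holds in the exchangeable model whenever $\tau>0$. By interpolation, it gives $AA^{\mathrm T}=M-\vartheta_0(S)$ for a fixed univariate polynomial $\vartheta_0$ of degree less than $J$. The procedure needs only $k$ and a fixed bound $J_0\ge J$.

**Splitting.** Put $t_n=\lceil\log n\rceil$. Reserve $2kJ_0$ disjoint folds of $\lfloor n/t_n\rfloor$ sources each. On the remaining sources, compute the AIPCA projectors $\widetilde P_\alpha$ for $\alpha\in\mathcal A_n=\{0,1/t_n,2/t_n,\dots,t_n\}$.

Each fold estimates $M$ by the average of $\bar x_i\bar x_i^{\mathrm T}$ and estimates $S$ as in (3). For a noncommutative polynomial $Q$ in the letters $M,S$, define $[Q]$ by replacing the $r$th letter of every monomial by its estimate from fold $r$.

**Scoring and refitting.** Compute
$$\widehat\vartheta\in\arg\min_{\deg\vartheta\le J_0}\frac1d\mathrm{tr}\big[(M-\vartheta(S))^2\big],\qquad 
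\widehat\ell(\alpha)=\min_{\substack{\deg\gamma\le k\\ \gamma(0)=1}}\mathrm{tr}\Big(\widetilde P_\alpha\big[\{\gamma(M-\widehat\vartheta(S))\}^2\big]\Big).\tag{15}$$
Both minima are over univariate polynomials with coefficients in $[-t_n,t_n]$. Let $\widehat\alpha$ minimize $\widehat\ell$ on $\mathcal A_n$, and refit at $\widehat\alpha$ on all sources.

**Theorem 4.3** (Oracle selection with refitting). Under Assumptions 2.1 and 2.2(P) and condition (14),
$$\max_{\alpha\in\mathcal A_n}\big|\widehat\ell(\alpha)-\ell(\widehat P_\alpha,P_A)\big|\xrightarrow{p}0,\qquad 
\ell(\widehat P_{\widehat\alpha},P_A)-\inf_{\alpha\ge0}\ell(\widehat P_\alpha,P_A)\xrightarrow{p}0.$$
In particular, the refitted loss converges in probability to $\inf_{\alpha\ge0}\mathcal R_\alpha$.

## 5 Conclusions and Discussions

The risk of AIPCA has a continuous deterministic limit along the whole power path, with no edge hypothesis. Uniform convergence allows a power chosen on training data to be transferred to the full-data fit.

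The analysis requires finitely many commuting nuisance blocks, and it permits a block of vanishing proportion only in case (V). Theorem 4.1 gives no convergence rate. Theorem 4.3 is an asymptotic guarantee for the score (15), and we have not studied that score at moderate sample sizes. It makes no claim about the screening and profile rule of Anonymous (2026).

# SUPPLEMENTARY MATERIAL

**Guide to the proofs of the main results.**

- **Matrix limits.** Appendix A transfers norm bounds and bilinear forms from the path space to the sample matrices.
- **The edge.** Appendix B proves Propositions 3.1 and 3.2 and excludes eigenvectors at the edge.
- **Risk.** Appendix C proves Theorem 4.1 and Corollary 4.2 by taking weak limits of fitted eigenvectors.
- **Selection.** Appendix D proves Theorem 4.3.

## A Matrix limits

We use two published results. A *pencil* in self-adjoint elements $H_i$ is an expression $a_0\otimes1+\sum_ia_i\otimes H_i$ with Hermitian matrix coefficients.

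**Linearization** (Haagerup & Thorbjørnsen, 2005, Theorem 2.4). Consider two self-adjoint tuples in unital $C^*$-algebras. Suppose that every pencil with coefficients over $\mathbb Q+i\mathbb Q$ has its spectrum at the first tuple contained in its spectrum at the second. Then the norm of every polynomial at the first tuple is at most its norm at the second.

**Spectral inclusion** (Brailovskaya & van Handel, 2024, Section 2.3.2). Let $H=H_0+\sum_i\omega_iH_i$, where the $H_i$ are deterministic self-adjoint $N\times N$ matrices and the $\omega_i$ are independent with mean zero and variance one. Suppose $\|\omega_iH_i\|\le\varrho$. Put $\varsigma^2=\|\sum_{i\ge1}H_i^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $H$. Obtain $H^{\rm free}$ by replacing the $\omega_i$ with free standard semicircular variables. With probability at least $1-2Ne^{-t}$, every eigenvalue of $H$ is within
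$$C\{(\upsilon\varsigma)^{1/2}(\log N)^{3/4}+\upsilon t^{1/2}+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t\}$$
of the spectrum of $H^{\rm free}$, where $C$ is universal.

Regard all sample matrices as operators on $\mathbb R^d\oplus\mathbb R^n$. Let $\Pi_0$ project onto $\mathbb R^n$, and put $d_v=\mathrm{rank}\,\Pi_v$ and $X_{\bar f}=X_f^{\mathrm T}$. For a polynomial $Q$, let $Q_n$ be its value at the $X_f$ and $\Pi_v$.

**Lemma A.1** (Norms and bilinear forms). For every polynomial $Q$ and all bounded deterministic sequences of vectors $u,u'$,
$$\|Q_n\|\le\|Q\|+o_p(1),\qquad u^{\mathrm T}Q_nu'=\sum_v\mathsf t_v(Q)\,u^{\mathrm T}\Pi_vu'+o_p(1).$$

*Proof.* Let the columns of $\Xi$ collect the nuisance generating variables of the sources. Then $X_{(j,r)}=n^{-1/2}E_{jr}\Xi$ for deterministic matrices $E_{jr}$. Equation (2) gives
$$E_{jr}E_{j'r'}^{\mathrm T}=\delta_{jj'}\delta_{rr'}\Pi_j.$$

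*Truncation.* Choose $\delta>0$ with $(4+\epsilon)(1/2-\delta)>2$. With probability tending to one, all $O(n^2)$ entries of $\Xi$ are at most $n^{1/2-\delta}$ in absolute value. Truncation at this level changes means by $o(n^{-3/2})$ and variances by $o(n^{-1})$. Restandardizing therefore changes $n^{-1/2}\Xi$ by $o_p(1)$ in Frobenius norm. We may assume $|\Xi_{ti}|\le2n^{1/2-\delta}$.

*Comparison with the free model.* Take a fixed pencil in $X_f+X_f^{\mathrm T}$, $i(X_f-X_f^{\mathrm T})$, and finitely many deterministic projectors. Its parameters satisfy $\varsigma\le C$, $\upsilon\le Cn^{-1/2}$ and $\varrho\le Cn^{-\delta}$. Spectral inclusion with $t=3\log n$ has error $o(1)$ and summable failure probability.

Almost surely, the inclusions thus hold for all rational pencils, and they become exact in any $C^*$-ultraproduct. Linearization gives
$$\|\widetilde Q(X)\|\le\|\widetilde Q(X^{\rm free})\|+o_p(1)\tag{16}$$
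for every polynomial $\widetilde Q$ in the $X_f$ and these projectors.

*Structure of the free model.* In a basis adapted to the blocks, the nonzero rows of all the $E_{jr}$ are orthonormal. The nonzero entries of the matrices $\sqrt nX^{\rm free}_{(j,r)}$ therefore form a free standard semicircular family. Realize them as $l_{f,ti}+l_{f,ti}^*$, with creation operators on a full Fock space. For $f=(j,r)$, with $t$ ranging over block $j$, set
$$V_f=d_j^{-1/2}\sum_{t,i}e_te_i^{\mathrm T}\otimes l_{f,ti},\qquad V_{\bar f}=n^{-1/2}\sum_{t,i}e_ie_t^{\mathrm T}\otimes l_{f,ti}.$$
For all edges,
$$V_f^*V_{f'}=\delta_{ff'}\Pi_{f^-},\qquad \Pi_{f^+}V_f=V_f,\qquad X_f^{\rm free}=\widetilde V_f+\widetilde V_{\bar f}^*,$$
where $\widetilde V_f=(d_{f^+}/n)^{1/2}V_f$.

Each $V_f$ raises the Fock degree by one. The space is therefore the orthogonal sum, over paths $f_1\cdots f_l$, of the images of $\bigcap_f\ker V_f^*$ under $V_{f_1}\cdots V_{f_l}$. Hence the free model is a direct sum of copies of the path representations (6), with $d_j/n$ in place of $c_j$.

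On the space of all paths, (6) is norm-continuous in the $c_j$. When $c_1=0$, that space is a sum of copies of the $\mathcal F_v$, as one sees by cutting each path at its leftmost edge with head $1$. With (16), this proves the first claim.

*Bilinear forms.* We may take $u,u'$ to be unit vectors. Direct computation gives $\|\widetilde V_f^*(u\otimes1)\|\le n^{-1/2}$. Use the relations above to move all adjoints in $Q(X^{\rm free})$ to the right. The result is $\sum_v\{\mathsf t_v(Q)+o(1)\}\Pi_v$ plus finitely many bounded terms, each beginning with some $\widetilde V_f$ or ending with some $\widetilde V_f^*$. Thus
$$uu^{\mathrm T}\Big\{Q-\sum_v\mathsf t_v(Q)\Pi_v\Big\}u'u'^{\mathrm T}$$
has norm $o(1)$ in the free model. Apply (16) to this polynomial. □

**Lemma A.2** (Invertibility). The bottom $s_-$ of the spectrum of $\mathsf s$ on $\mathsf p\mathcal F$ is positive, and $\lambda_{\min}(\widehat S)\ge s_--o_p(1)$.

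*Proof.* Since $\mathsf s$ does not depend on the generating distributions, first take them Gaussian. Put $\mathbf Y=[Y_1\cdots Y_{b-1}]$. For unit $u$, the vector $\sqrt n\,\mathbf Y^{\mathrm T}u$ is Gaussian with covariance at least $\sigma^2\chi^2I$. Bounding its density gives
$$\Pr(\|\mathbf Y^{\mathrm T}u\|\le2\delta)\le(C\delta)^{(b-1)n}.$$
By Lemma A.1, $\|\mathbf Y\|\le C$ with probability tending to one. Take a $\delta/C$-net of the sphere with at most $(3C/\delta)^d$ points. Because $\eta<b-1$, a union bound gives $\mathbf Y\mathbf Y^{\mathrm T}\succeq\delta^2I$ with probability tending to one, for a small fixed $\delta$.

The bilinear limit transfers this inequality to the dense set of polynomial vectors, so $s_->0$. For general distributions, apply the norm bound to $\|\mathsf s\|\mathsf p-\mathsf s$. □

## B The spectral edge

Sections B.1–B.3 assume (P). Let $\mathfrak A$ be the norm closure of the polynomials. For $H\in\mathfrak A$, write $\widehat H(\pi)=\langle\pi,H\Omega_{\pi^-}\rangle$.

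### B.1 The inverse bound

**Two standard inequalities.** For a path $\mu$, let $\mathsf u_\mu$ be the product of the $\mathsf u_f$ along it, with $\mathsf u_{\Omega_v}=\mathsf p_v$. Let $\bar\mu$ be the reversed path, and put $\omega_\mu=(c_{\mu^-}/c_{\mu^+})^{1/2}$. Define
$$\mathsf w_\pi=\sum_{\pi=\mu\nu}\omega_\nu\,\mathsf u_\mu\mathsf u_{\bar\nu}^*.$$
For $f^-=\pi^+$, multiplication gives
$$\mathsf x_f\mathsf w_\pi=\sqrt{c_{f^+}}\,\mathsf w_{f\pi}+\sqrt{c_{f^-}}\,\mathsf w_{\pi'},$$
where the last term occurs only if $\pi=\bar f\pi'$. Hence the $\mathsf w_\pi$ are polynomials and span all polynomials. Since $\mathsf w_\pi\Omega_{\pi^-}=\pi$, each polynomial has the expansion $Q=\sum_\pi\widehat Q(\pi)\mathsf w_\pi$.

The identity $\mathsf w_\pi^*=\omega_\pi\mathsf w_{\bar\pi}$ gives $\|Q^*\|_2=\|Q\|_2$. Thus $\mathrm{Tr}$ is a trace on $\mathfrak A$, and
$$\|H_1H_2H_3\|_2\le\|H_1\|\,\|H_2\|_2\,\|H_3\|.\tag{17}$$
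In particular, an element with zero $L^2$ norm annihilates all polynomial vectors, and so is zero.

Fix the lengths of $\mu$ and $\nu$. The rows $(\mathsf u_\mu)_\mu$ and $(\mathsf u_{\bar\nu})_\nu$ are contractions, so $\|\sum a_{\mu\nu}\mathsf u_\mu\mathsf u_{\bar\nu}^*\|\le(\sum a_{\mu\nu}^2)^{1/2}$. A path of length $l$ has $l+1$ splittings, and the $\omega_\nu$ are bounded. This yields the Haagerup inequality
$$\|H\|\le C\sum_{l\ge0}(l+1)\Big\{\sum_{|\pi|=l}\widehat H(\pi)^2\Big\}^{1/2}.\tag{18}$$
It holds for every $H\in\mathfrak A$. Indeed, if the right side is finite, the series $\sum_l\sum_{|\pi|=l}\widehat H(\pi)\mathsf w_\pi$ converges in norm and has $L^2$ distance zero from $H$.

*Proof of Proposition 3.1.* Put $G=H^{-1}$ and $N=1+\|G\|_2$. We show that the coefficients of $G$ decay exponentially on the length scale $N^2$, and then apply (18).

*Step 1: marked paths.* Let $\mathcal F'$ be the path space in which each edge may carry a mark. Let $\mathsf u_f$ prepend an unmarked edge and $\mathsf u_f'$ a marked edge. Define $\mathsf x_f$ on $\mathcal F'$ by (6).

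Cutting paths at their leftmost mark splits this representation into copies of the $\mathcal F_v$. Hence $\mathfrak A$ acts isometrically on $\mathcal F'$, and $\|a\mathsf u_f'\psi\|\le\|a\Omega_{f^+}\|\,\|\psi\|$ for $a\in\mathfrak A$. By iteration,
$$\|a_0\mathsf u'_{f_1}a_1\cdots\mathsf u'_{f_p}a_p\Omega_v\|\le C^{p+1}\prod_{i=0}^p\|a_i\|_2.\tag{19}$$
Call the operator on the left a *word with $p$ marks*. Its *weight* is $\prod_i\|a_i\|$, which is submultiplicative under products of words.

*Step 2: deformation.* Substitute $\mathsf x_f(t)=\mathsf x_f+t\sqrt{c_{f^+}}\,\mathsf u_f'$ for every generator, writing $\mathsf x_f^*$ as $\mathsf x_{\bar f}$ beforehand. For the power, substitute in the series
$$\mathsf s^\alpha=\|\mathsf s\|^\alpha\sum_{r\ge0}\binom\alpha r\mathsf p\,(\mathsf s/\|\mathsf s\|-\mathsf p)^r.$$
The binomial coefficients are bounded, and $\mathsf s/\|\mathsf s\|-\mathsf p$ has norm less than one. After substitution it is a finite sum of words, of total weight less than one for $|t|\le t_0$. Here $t_0>0$ depends only on the model. Consequently,
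$$H(t)=H+\sum_{p\ge1}t^pH_p,$$
where $H_p$ is a sum of words with $p$ marks and total weight at most $Ct_0^{-p}$.

For sufficiently small $t$, we have $H(t)^{-1}=\sum_pt^pG_p$, with $G_0=G$ and
$$G_p=\sum_{i=1}^p(-1)^i\sum_{\substack{p_1+\dots+p_i=p\\p_1,\dots,p_i\ge1}}GH_{p_1}G\cdots H_{p_i}G.$$
Consecutive factors $G$ are separated by a mark. Each of the $p+1$ entries of a resulting word therefore contains at most one $G$. There are $2^{p-1}$ compositions of $p$, so (17) and (19) give
$$\|G_p\Omega_v\|\le(C_1N)^{p+1}.\tag{20}$$
The constant $C_1\ge1$ does not depend on $\|G\|$.

*Step 3: identification of coefficients.* Let $\pi^I$ be the path $\pi$ with marks at the positions in $I$. The map $\pi\mapsto\sum_It^{|I|}\pi^I$ intertwines $\mathsf u_f$ with $\mathsf u_f+t\mathsf u_f'$, and intertwines $\mathsf u_f^*$ and $\mathsf p_v$ with themselves. Thus every polynomial satisfies
$$\langle\pi^I,Q(\mathsf x(t))\Omega_{\pi^-}\rangle=t^{|I|}\widehat Q(\pi).$$
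The binomial series and the Neumann series in $1-H(t)/\|H\|$ approximate $H(t)^{-1}$ by one sequence of polynomials, uniformly near $t=0$. The identity therefore holds for $G$. Comparing powers of $t$ gives
$$\sum_v\|G_p\Omega_v\|^2=\sum_\pi\binom{|\pi|}p\widehat G(\pi)^2.$$

*Step 4: summation.* Multiply by $\delta^{2p}$ with $\delta=(2C_1N)^{-1}$, sum over $p$, and use (20):
$$\sum_\pi(1+\delta^2)^{|\pi|}\widehat G(\pi)^2\le CN^2.$$
Now (18) and Cauchy–Schwarz give
$$\|G\|\le CN\Big\{\sum_l(l+1)^2(1+\delta^2)^{-l}\Big\}^{1/2}\le CN\delta^{-3}\le CN^4.\qquad\square$$

### B.2 The original edge condition

*Proof of Proposition 3.2.* Put $F(\lambda,\phi)=\phi^{-1}-1+\mathrm{Tr}(\mathsf mT)$. Along the branch,
$$F_\phi=(W-1)/\phi^2<0,\qquad F_\lambda=-\mathrm{Tr}(\mathsf mT\mathsf s^\alpha T)<0.$$
Thus $\phi$ increases from one as $\lambda$ decreases. Cauchy–Schwarz gives $\phi-1=\phi\,\mathrm{Tr}(\mathsf mT)\le\sqrt{\eta W}\le\sqrt\eta$. Positivity of $T$ forces $\lambda>0$. The branch therefore has a finite endpoint $(\lambda_*,\phi_*)$.

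Also $\theta_1^2\|T\|_2^2\le W<1$. Proposition 3.1, applied to $T^{-1}+\mathsf p_0$, bounds $\|T\|$ near the endpoint. Hence $\lambda_*\mathsf s^\alpha-q\mathsf s-\phi_*\mathsf m\succ0$. If $W<1$ there, the implicit function theorem would continue the branch. So $W=1$.

Finally, averaging Lemma A.1 over a basis shows that $(\mathsf s,\mathsf p_2)$, under $\mathrm{Tr}/\eta$, has the limiting joint trace moments of $(\widehat S,P_B)$. The pair in equation (47) of Anonymous (2026) has the same moments. Both traces are faithful, so the two constructions give the same spectra and the same branch. □

### B.3 No eigenvector at the edge

On $\mathcal F$, define
$$\mathbb H_\lambda=\lambda\mathsf s^\alpha-q\mathsf s+\mathsf p_0-\mathsf y-\mathsf y^*.$$
Its Schur complement is $\mathsf L_\lambda$. For $\lambda>\lambda_+$, it is positive, with inverse
$$\mathbb G_\lambda=\mathsf p_0+(\mathsf p+\mathsf y^*)R_\lambda(\mathsf p+\mathsf y).$$
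In particular, $\mathsf t_0(\mathbb G_\lambda)=\varphi$ and $\mathsf t_j(\mathbb G_\lambda)=g_j$. A subscript $+$ denotes evaluation at $\lambda_+$.

For a path $f\pi$, let $\rho_{f\pi}$ send each path $\mu f\pi$ to $\mu$ and all other paths to zero. This contraction commutes with every $\mathsf p_v$ and every $\mathsf x_{f'}$ with $f'\ne f$, while
$$\rho_{f\pi}\mathsf x_f-\mathsf x_f\rho_{f\pi}=\sqrt{c_{f^+}}\,\langle\pi,\cdot\rangle\,\Omega_{f^+}.\tag{21}$$
Call $(j,b)$ and its reverse *mean edges*. They do not occur in $\mathsf s$, because $\Lambda_j$ is lower triangular. For a mean edge $f$, put $w_f=\sqrt{c_{f^+}/b}\,\Lambda_j(b,b)$. Then (21) gives
$$\mathbb H_\lambda\rho_{f\pi}\psi=\rho_{f\pi}\mathbb H_\lambda\psi+w_f\langle\pi,\psi\rangle\Omega_{f^+}.\tag{22}$$
Identities (21) and (22) also hold in case (V).

**Lemma B.1** (Upper edge). In case (P), $\mathbb H_+$ is injective, and no $\Omega_v$ belongs to its range.

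*Proof.* Take $\pi=\Omega_{f^-}$ and $\psi=\mathbb G_\lambda\Omega_{f^-}$ in (22):
$$\rho_f\mathbb G_\lambda\Omega_{f^-}=w_f\,\mathsf t_{f^-}(\mathbb G_\lambda)\,\mathbb G_\lambda\Omega_{f^+}.\tag{23}$$
Write $N_v=\|\mathbb G_\lambda\Omega_v\|$. Applying (23) to $f=(j,b)$ and its reverse gives
$$N_0\ge w_f\varphi N_j,\qquad N_j\ge w_{\bar f}g_jN_0,\qquad w_fw_{\bar f}\,\varphi g_j\le1.$$
Both $\varphi$ and $g_j$ are positive and increase as $\lambda\downarrow\lambda_+$. They therefore remain bounded, and all the $N_v$ remain comparable.

By the definition of $\lambda_+$, $\|\mathbb G_\lambda\|\to\infty$. Proposition 3.1 gives $\sum_vc_vN_v^2\to\infty$, so every $N_v\to\infty$. On the other hand,
$$\mathbb G_\lambda\mathbb H_+=1-(\lambda-\lambda_+)\mathbb G_\lambda\mathsf s^\alpha$$
stays bounded, since $\mathsf L_\lambda\succeq(\lambda-\lambda_+)\mathsf s^\alpha$. Thus $\Omega_v$ cannot lie in the range of $\mathbb H_+$.

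For a polynomial $Q$, inequality (17) gives
$$c_v\langle Q\Omega_v,\mathbb G_\lambda Q\Omega_v\rangle\le\|Q\|^2\,\mathrm{Tr}\,\mathbb G_\lambda,$$
which stays bounded. If $\mathbb H_+\psi=0$, then
$$\langle\psi,Q\Omega_v\rangle^2\le\langle\psi,\mathbb H_\lambda\psi\rangle\,\langle Q\Omega_v,\mathbb G_\lambda Q\Omega_v\rangle\to0.\tag{24}$$
Density gives $\psi=0$. □

**Lemma B.2** (Lower contrast edge). In case (P), the spectral measure $\nu_j$ of $\mathsf s$ at $\Omega_j$ has no atom at $s_-$, for every $j\ge1$.

*Proof.* For $x<s_-$, let $G=(\mathsf s-x)^{-1}$ on $\mathsf p\mathcal F$. Let $f$ be the reverse of $(j,r)$, with $r<b$. Equation (21) gives
$$\rho_fG\Omega_j=-\frac{\mathsf t_j(G)}{b-1}\sum_{a<b}\Lambda_j(a,r)\,G\mathsf y_a\Omega_0.$$
Sum the squared norms over $r$. The leading $(b-1)\times(b-1)$ block of $\Lambda_j$ is invertible, so
$$C\|G\Omega_j\|^2\ge\mathsf t_j(G)^2\sum_{a<b}\|G\mathsf y_a\|_2^2=(b-1)\,\mathsf t_j(G)^2\,\mathrm{Tr}(G\mathsf sG)\ge s_-c_j\,\mathsf t_j(G)^2\|G\Omega_j\|^2.$$
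Thus $\mathsf t_j(G)$ stays bounded as $x\uparrow s_-$, which excludes an atom. □

### B.4 A vanishing proportion of noise-only directions

**Lemma B.3** (Edge alternative). In case (V), suppose $g_1$ stays bounded as $\lambda\downarrow\lambda_+$. Then $\mathbb H_+$ is injective, and $\Omega_0$ is not in its range.

*Proof.* The space $\mathcal F_0\oplus\mathcal F_2$ is the path space of the model with block $2$ alone. Lemma B.1 applies there at its edge $\lambda_\circ\le\lambda_+$.

The space $\mathcal F_1$ consists of $\Omega_1$ and $b$ copies of $\mathcal F_0$. The generators differ from their action on these copies by finite-rank operators. Polynomial approximation shows that the corresponding difference for $\mathbb H_+$ is compact. If $\lambda_+>\lambda_\circ$, then $\mathbb H_+$ is Fredholm and noninvertible on $\mathcal F_1$, and so has a null vector there. Excluding such vectors will therefore prove both $\lambda_+=\lambda_\circ$ and the lemma.

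Suppose $\mathbb H_+\psi=0$ with $0\ne\psi\in\mathcal F_1$. As in (24), boundedness of $g_1$ gives $\psi\perp\Omega_1$. Call a path *pure* if it has no mean edge. Each pure path $\pi$ has exactly one extension $f\pi$ by a mean edge, and every other path is uniquely of the form $\mu f\pi$. By (22),
$$\mathbb H_+\rho_{f\pi}\psi=w_f\langle\pi,\psi\rangle\Omega_{f^+}\quad\text{in }\mathcal F_0\oplus\mathcal F_2.$$
If $\lambda_+=\lambda_\circ$, Lemma B.1 forces $\langle\pi,\psi\rangle=0$ and $\rho_{f\pi}\psi=0$ for all pure $\pi$. This contradicts $\psi\ne0$.

If $\lambda_+>\lambda_\circ$, let $\mathbb G$ invert $\mathbb H_+$ on $\mathcal F_0\oplus\mathcal F_2$. Then $\rho_{f\pi}\psi=w_f\langle\pi,\psi\rangle\mathbb G\Omega_{f^+}$, so the pure part $\psi_\circ$ of $\psi$ is nonzero. In the exchangeable model, each $\Lambda_j$ is diagonal and $\mathsf y$ contains only mean edges. Using $\psi\perp\Omega_1$, the pure coordinates of $\mathbb H_+\psi=0$ read
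$$(\lambda_+\mathsf s^\alpha-q\mathsf s-\gamma\mathsf p+\gamma'\mathsf p_0)\psi_\circ=0.$$
Here $\gamma=w_{\bar f}^2\mathsf t_0(\mathbb G)>0$ and $\gamma'=1-w_f^2\mathsf t_2(\mathbb G)$, with $f=(2,b)$.

By (23), the $\Omega_0$ coordinate of $\mathbb H_+\mathbb G\Omega_0=\Omega_0$ is $\gamma'\mathsf t_0(\mathbb G)=1$. Hence $\gamma'\ne0$ and $\mathsf p_0\psi_\circ=0$. The analytic function $\lambda_+x^\alpha-qx-\gamma$ is not identically zero, so it has finitely many zeros on $[s_-,\|\mathsf s\|]$. Thus $\psi_\circ$ is a finite sum of eigenvectors of $\mathsf s$ in $\mathsf p\mathcal F_1$.

No such eigenvector is orthogonal to $\Omega_1$. Otherwise it would be an eigenvector of $\mathsf p_2\mathsf s\mathsf p_2$, the one-block contrast operator. That operator has an atomless Marchenko–Pastur trace distribution, and by (17) it has no eigenvectors.

By Lemma A.1, the spectral measure of $\mathsf s$ at $\Omega_1$ is the limiting measure in the spike direction of a one-spike Gaussian sample covariance with aspect ratio below one. This measure has at most one atom (Anonymous, 2026, Lemma E.1). The eigenvectors therefore span at most one line, which is not orthogonal to $\Omega_1$. This contradicts $0\ne\psi_\circ\perp\Omega_1$. □

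## C Proportional risk: calculation and proofs

### C.1 The limiting eigenproblem

Let all path operators act on $\mathcal F\otimes\mathbb R^k$ through the first factor. For $\beta\in\mathbb R^k$, set
$$\mathsf a\beta=\sum_j\Omega_j\otimes\mathsf A_j^{1/2}\beta,\qquad \mathsf z\beta=\Omega_0\otimes\beta.$$
A *test vector* is a finite sum of vectors $Q\mathsf a\beta$ and $Q\mathsf z\beta$, with $Q$ a polynomial. Their closure $\mathcal H$ is invariant under $\mathfrak A$ and contains $\mathcal F_0\otimes\mathbb R^k$.

On $\mathsf p\mathcal H$, put $\mathsf D=q\mathsf s+(\mathsf y+\mathsf a\mathsf z^*)(\mathsf y+\mathsf a\mathsf z^*)^*$. The equation $\mathsf D\psi=\lambda\mathsf s^\alpha\psi$ is equivalent to
$$\mathsf L_\lambda\psi=\mathsf a\gamma+\mathsf y\mathsf z\beta,\qquad \beta=\mathsf a^*\psi,\qquad \gamma=\beta+\mathsf z^*\mathsf y^*\psi.\tag{25}$$

**Lemma C.1** (Eigenvectors at and above the edge). The eigenvectors with $\lambda>\lambda_+$ span a space $\mathcal V$ with basis
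$$\psi_l=R_{\lambda_l}\{\varphi(\lambda_l)\mathsf a+\mathsf y\mathsf z\}\beta_l,\qquad l\le k_\alpha.$$
This basis has Gram matrix $\mathcal G$ and satisfies $\mathsf a^*\psi_l=\beta_l$. If $k_\alpha<k$, then $\lambda_+\mathsf s^\alpha-\mathsf D$ is injective and has zero in its essential spectrum.

*Proof.* For $\lambda>\lambda_+$, multiply (25) by $R_\lambda$. Cross terms between $\mathsf a$ and $\mathsf z$ vanish, because the spaces $\mathcal F_v$ are invariant. Hence $\gamma=\varphi\beta$ and $\beta=\mathcal M(\lambda)\beta$.

Conversely, each such $\beta$ yields a solution with $\mathsf a^*\psi=\beta$. Solutions at distinct eigenvalues are linearly independent, and their inner products are (12).

Now suppose $k_\alpha<k$. In case (V), $g_1$ must be bounded, since $\mathcal M\succeq g_1\mathsf A_1$. Thus Lemma B.1 or B.3 applies. For $\psi\in\mathsf p\mathcal F$,
$$\mathbb H_+(\psi+\mathsf y^*\psi)=\mathsf L_+\psi,\qquad \mathbb H_+\Omega_0=\Omega_0-\mathsf y\Omega_0.$$
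It follows that $\mathsf L_+$ is injective and that $\mathsf y\Omega_0$ is not in its range.

At $\lambda=\lambda_+$, the component of (25) in $\mathcal F_0\otimes\mathbb R^k$ has right side $\mathsf y\Omega_0\otimes\beta$. This forces $\beta=0$. Then $\langle\psi,\mathsf L_+\psi\rangle=\beta^{\mathrm T}\gamma=0$. Positivity and injectivity give $\psi=0$.

Finally, $\mathsf L_+$ is injective but not surjective on $\mathsf p\mathcal F_0$, so zero is in its essential spectrum. This persists under the finite-rank perturbation giving $\lambda_+\mathsf s^\alpha-\mathsf D$. □

### C.2 Convergence of the fitted space

*Proof of Theorem 4.1.*

*Step 1: reduction to deterministic sequences.* The matrix $Z$ is independent of the nuisance, and $Z^{\mathrm T}Z\to I_k$ in probability. Apply Lemma A.1 conditionally on $Z$. Every subsequence then has a further subsequence along which, almost surely,
$$\limsup\|Q_n\|\le\|Q\|,\qquad [A\ Z]^{\mathrm T}Q_n[A\ Z]\to[\mathsf a\ \mathsf z]^*Q[\mathsf a\ \mathsf z]\tag{26}$$
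for all polynomials $Q$. Fix such a realization.

Set $\mathcal R_\infty=k$. We claim that, along any further subsequence,
$$\alpha_n\to\alpha\quad\Longrightarrow\quad\ell(\widehat P_{\alpha_n},P_A)\to\mathcal R_\alpha,\tag{27}$$
where $\alpha=\infty$ is allowed in case (P).

This claim implies the theorem. Given $\alpha^{(m)}\to\alpha$, choose increasing sample sizes at which the loss at $\alpha^{(m)}$ is within $1/m$ of $\mathcal R_{\alpha^{(m)}}$. Then (27) proves continuity of $\mathcal R$. Compactness and (27) give uniform convergence.

*Step 2: weak and strong limits.* Each test vector has a sample version, obtained by replacing $Q,\mathsf a,\mathsf z$ with $Q_n,A,Z$. By (26), inner products of sample versions converge.

Say that bounded sample vectors converge *weakly* to $\psi\in\mathcal H$ if their inner products with all sample test vectors converge to those of $\psi$. A diagonal argument and the Riesz theorem provide weakly convergent subsequences.

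Say that convergence is *strong* if the norms also converge. The vectors can then be approximated in norm by sample test vectors. Consequently, inner products between a weakly and a strongly convergent sequence converge.

Polynomials preserve both types of convergence. By (26), Lemma A.2 and uniform polynomial approximation, so does $\widehat S^{\alpha_n}$ when $\alpha_n\to\alpha<\infty$. If also $\lambda_n\to\lambda>\lambda_+$, the norm bound in (26) shows that
$$L_n(\lambda_n)=\lambda_n\widehat S^{\alpha_n}-q\widehat S-YY^{\mathrm T}$$
is eventually bounded below by a positive constant. Its inverse then preserves strong convergence, acting as $R_\lambda$ in the limit.

*Step 3: finite limiting power.* Let $\psi_{n,1},\dots,\psi_{n,k}$ be $\widehat S^{\alpha_n}$-orthonormal generalized eigenvectors spanning the fitted space. Order their eigenvalues as $\lambda_{n,1}\ge\dots\ge\lambda_{n,k}$. These eigenvalues are bounded. The Euclidean Gram matrix of the vectors has spectrum bounded away from zero and infinity.

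Pass to a subsequence on which $\lambda_{n,l}\to\lambda_l'$ and $\psi_{n,l}$ converges weakly to $\psi_l'$. By (5),
$$L_n(\lambda_{n,l})\psi_{n,l}=A(Z^{\mathrm T}ZA^{\mathrm T}+Z^{\mathrm T}Y^{\mathrm T})\psi_{n,l}+YZA^{\mathrm T}\psi_{n,l}.$$
The right side is a combination of the columns of $A$ and $YZ$ with convergent coefficients, so it converges strongly. Thus $\psi_l'$ solves (25) at $\lambda_l'$. If $\lambda_l'>\lambda_+$, then $\psi_{n,l}$ converges strongly.

Approximate $\mathrm{span}(\psi_1,\dots,\psi_l)$ by test vectors and apply the max–min principle. This gives $\lambda_l'\ge\lambda_l>\lambda_+$ for $l\le k_\alpha$. The first $k_\alpha$ limits are therefore $\mathsf s^\alpha$-orthonormal and form a basis of $\mathcal V$. No further eigenvalue can have a limit above $\lambda_+$, since it would supply one more orthonormal vector in $\mathcal V$.

If $k_\alpha<k$, the essential spectrum in Lemma C.1 provides $k$-dimensional trial spaces with all Rayleigh quotients arbitrarily close to $\lambda_+$. The same approximation gives $\lambda_k'\ge\lambda_+$. Hence $\lambda_l'=\lambda_+$ for $l>k_\alpha$, and Lemma C.1 gives $\psi_l'=0$.

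These remaining vectors are thus asymptotically orthogonal both to $A$ and to the first $k_\alpha$ vectors. With $V_n=[\psi_{n,1}\cdots\psi_{n,k}]$,
$$\mathrm{tr}(\widehat P_{\alpha_n}P_A)=\mathrm{tr}\{(V_n^{\mathrm T}V_n)^{-1}V_n^{\mathrm T}A(A^{\mathrm T}A)^{-1}A^{\mathrm T}V_n\}\to\mathrm{tr}(\mathsf A^{-1}\mathsf a^*P_{\mathcal V}\mathsf a).$$
In the basis of Lemma C.1, the limit is $\mathrm{tr}(\mathcal G^{-1}\mathcal B^{\mathrm T}\mathsf A^{-1}\mathcal B)$. This proves (27) for finite $\alpha$.

*Step 4: diverging power in case (P).* Paths ending in the edge $(j,b)$ form a copy of $\mathcal F_j$ inside $\mathcal F_0$ that reduces $\mathsf s$. Hence $s_-$ is in the spectrum of $\mathsf s$ on $\mathsf p\mathcal F_0$. Trial vectors in the $k$ copies of this space show that, for each $\delta>0$, the $k$th smallest eigenvalue of $\widehat S$ is eventually at most $s_-+\delta$.

It follows that $\lambda_{n,k}\ge\lambda_{\min}(\widehat D)(s_-+\delta)^{-\alpha_n}$. The condition number of $\widehat D$ is bounded, so every unit vector $u$ in the fitted space satisfies
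$$u^{\mathrm T}\widehat S^{\alpha_n}u\le C(s_-+\delta)^{\alpha_n}.$$
Its component on eigenvalues above $s_-+2\delta$ tends to zero. By (26),
$$\limsup_n\sup_u\|A^{\mathrm T}u\|^2\le\sum_j\mathrm{tr}(\mathsf A_j)\,\nu_j([s_-,s_-+2\delta]).$$
Lemma B.2 makes the right side vanish as $\delta\downarrow0$. The loss therefore tends to $k$, completing the proof of (27). □

*Proof of Corollary 4.2.* Here $\mathcal M=\varphi g_1\mathsf A$, so the $\beta_l$ are orthonormal eigenvectors of $\mathsf A$. The matrix $\mathcal G$ is diagonal. Substitute $a_l\varphi(\lambda_l)g_1(\lambda_l)=1$ in (12) and (13). □

## D Validation of the power

*Proof of Theorem 4.3.*

*Moment estimates.* Each fold matrix is positive semidefinite and is at most $Ct_n$ times its full-data version. Thus the event $\mathcal E$ that all fold matrices have norm at most $Ct_n$ has probability tending to one.

Assumption 2.1 bounds the fourth moment of every unit projection of a view. For fixed unit vectors, a bilinear form of a fold matrix is therefore unbiased, with variance at most $Ct_n/n$.

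Let $Q=Q_1\cdots Q_p$ be a monomial in $M,S$, with $p\le2kJ_0$. Writing $\widehat Q_r$ for the estimate of $Q_r$ from fold $r$,
$$[Q]-Q=\sum_r\widehat Q_1\cdots\widehat Q_{r-1}(\widehat Q_r-Q_r)Q_{r+1}\cdots Q_p.$$
In term $r$, condition on the earlier folds and bound $1_{\mathcal E}$ by the indicator of their norm bounds. For any unit vector $u$ independent of the folds, this gives
$$\mathbb E\big\{|u^{\mathrm T}([Q]-Q)u|^2\,1_{\mathcal E}\big\}\le t_n^C/n.$$

Apply this to a basis of $\mathbb R^d$ and to orthonormal bases of the $t_n^2+1$ training spaces. The objectives in (15) contain boundedly many monomials, with coefficients at most $t_n^C$. They therefore differ from their unbracketed versions by $O_p(t_n^Cn^{-1/2})$, uniformly in $\alpha$, $\vartheta$ and $\gamma$.

*The nuisance polynomial.* The first unbracketed objective is
$$d^{-1}\|AA^{\mathrm T}+\vartheta_0(S)-\vartheta(S)\|_F^2.$$
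It is $O(1/d)$ at $\vartheta_0$, which is feasible for large $n$. Hence $d^{-1}\|\widehat\vartheta(S)-\vartheta_0(S)\|_F^2=O_p(t_n^Cn^{-1/2})$. This difference is scalar on each block, and every block has proportional size. Therefore
$$\|M-\widehat\vartheta(S)-AA^{\mathrm T}\|=O_p(t_n^Cn^{-1/4}).$$

*The loss.* The second objective is consequently $\mathrm{tr}\{\widetilde P_\alpha\gamma(AA^{\mathrm T})^2\}+o_p(1)$, uniformly in $\alpha$ and $\gamma$. Since $\gamma(0)=1$,
$$\gamma(AA^{\mathrm T})^2\succeq I-P_A.$$
Equality holds for $\gamma(x)=\prod_{l\le k}(1-x/a_{n,l})$, where the $a_{n,l}$ are the eigenvalues of $A^{\mathrm T}A$. This polynomial has bounded coefficients and is eventually feasible. Thus
$$\max_{\alpha\in\mathcal A_n}|\widehat\ell(\alpha)-\ell(\widetilde P_\alpha,P_A)|\xrightarrow{p}0.$$

*Refitting.* The training fraction tends to one, so the training and full samples satisfy Assumption 2.2 with the same limits. By Theorem 4.1, both loss curves converge uniformly on $[0,\infty)$ to $\mathcal R$. This proves the first assertion. It also gives
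$$\ell(\widehat P_{\widehat\alpha},P_A)=\min_{\alpha\in\mathcal A_n}\mathcal R_\alpha+o_p(1),\qquad \inf_{\alpha\ge0}\ell(\widehat P_\alpha,P_A)=\inf_{\alpha\ge0}\mathcal R_\alpha+o_p(1).$$
Continuity of $\mathcal R$ implies $\min_{\alpha\in\mathcal A_n}\mathcal R_\alpha\to\inf_{\alpha\ge0}\mathcal R_\alpha$, which proves the second assertion. □
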